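# Learning Expressions over Monoids up to Division

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact learning, from Evaluation queries, of functions given by expressions over a fixed finite monoid. Call the monoid *learnable* if this can be done in deterministic polynomial time, with hypotheses that need not be expressions. We show that learnability is preserved neither by submonoids nor by homomorphic images. In particular the monoid $BA_2$, which requires exponentially many queries, is a submonoid of a learnable monoid. We therefore ask which monoids *divide* a learnable one. A finite group does so if and only if it is metanilpotent. For a finite regular monoid we give two algebraic conditions that together are sufficient and, assuming P ≠ NP, necessary.

## 1 Introduction

The algebraic approach to complexity explains the difficulty of a problem by the structure of the finite monoids that can express it. Gavaldà, Tesson and Thérien [GTT06] brought this approach to learning theory. A monoid is fixed, an expression over it is hidden, and the learner must find the function that the expression computes.

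They proved that Evaluation queries suffice for nilpotent groups, that some solvable groups are learnable if Equivalence queries are added, and that nonsolvable groups are hard under cryptographic assumptions. Among aperiodic monoids, those in **DA** need only polynomially many Evaluation queries, while the two minimal monoids outside **DA**, called $BA_2$ and $U$, need exponentially many. With both types of queries, later work reached extensions of $p$-groups by Abelian groups [GT09]. We know of no published learning algorithm for a group whose commutator subgroup is not nilpotent.

A more basic question was also left open in [GTT06]: does learnability pass to submonoids and homomorphic images? The usual algebraic classifications presuppose this. We show that it fails, because enlarging a monoid can make its expressions exponentially easier to learn. The natural object to classify is then the class of monoids that divide a learnable monoid, and we determine its regular members. These include all groups and inverse monoids in the class.

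Throughout, only Evaluation queries are allowed. Without any complexity assumption, we prove:

- There is a learnable monoid with a submonoid and a homomorphic image that both require exponentially many queries. The submonoid is $BA_2$. In contrast, $U$ divides no learnable monoid.
- A group is learnable if it is generated by normal subgroups whose commutator subgroups are nilpotent.
- A group divides a learnable monoid if and only if it is *metanilpotent*, that is, has a nilpotent normal subgroup with nilpotent quotient. It is then a subgroup of a learnable group.

The main theorem involves two conditions, defined in Section 2.3. Roughly, a monoid is *affine* if staying in a regular $\mathcal J$-class is governed by linear congruences on letter counts. It is *detectable* if a metanilpotent group can keep track of positions inside its subgroups.

- Every affine, detectable, regular monoid divides a learnable monoid.
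- If P ≠ NP, every monoid that divides a learnable monoid is affine and detectable.

These results classify monoids up to division. They do not decide whether each metanilpotent group is itself learnable, and for nonregular monoids we prove only necessity.

Several ingredients have precedents. Triangular representations are a standard tool for solvable groups (see [FH20]), and Lemma 8 is sparse interpolation by hashing in the style of [KS01]. Lemma 6 uses the closure algorithm of [HSW92]. Our profiles adapt the congruences of [TW98, TT05]. Making a failed query reveal a violated constraint recalls [BCZ13], and relaxing a hard constraint to a linear one is familiar from promise constraint satisfaction [BG21]. The nested commutators in Lemma 17 follow the short conjunctions of [BBR94, IKKW20].

Section 2 gives the definitions and states the main theorem, and Section 3 collects general tools. Sections 4, 5 and 6 contain the algorithms. Section 7 proves lower bounds on the number of queries, and Section 8 proves the necessity of the two conditions.

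## 2 Preliminaries

### 2.1 Algebraic Background and Notation

All monoids other than free monoids are finite. A monoid $M$ *divides* $N$ if it is a homomorphic image of a subsemigroup of $N$. It is *regular* if for each $x$ there is an $x'$ with $xx'x=x$. We write $\bar w$ for the product of a word $w\in M^*$. The integer $\omega\ge2$ is such that every $x^\omega$ is idempotent. In a subgroup, $x^{\omega-1}$ is then the inverse of $x$.

We use Green's relations $\mathcal J,\mathcal R,\mathcal L,\mathcal H$ and the following standard facts [RS09]. A $\mathcal J$-class is *regular* if it contains an idempotent.

- If $st\,\mathcal J\,s$ then $st\,\mathcal R\,s$, and dually. Within a $\mathcal J$-class, every $\mathcal R$-class meets every $\mathcal L$-class.
- For an idempotent $e$, the elements of $eMe$ that are $\mathcal J$-equivalent to $e$ form a group $H_e$.
- For $s,t$ in a $\mathcal J$-class $J$, we have $st\in J$ iff some idempotent is $\mathcal L$-equivalent to $s$ and $\mathcal R$-equivalent to $t$.
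- Each $\mathcal H$-class of a regular $\mathcal J$-class is mapped bijectively onto a subgroup by some map $y\mapsto pyq$.
- If $\mu$ is an idempotent in the minimal ideal of a subsemigroup $S$, then $\mu S\mu\subseteq H_\mu$.

The monoids $BA_2$ and $U$ are generated by $a,b$ subject to $aba=a$, $bab=b$ and $b^2=0$. In addition, $a^2=0$ in $BA_2$ and $a^2=a$ in $U$.

For groups we follow [Rob96]. We write $F(H)$ for the largest nilpotent normal subgroup of $H$. Metanilpotent groups are closed under subgroups, quotients and direct products.

### 2.2 Learning Expressions: Problem Statement

An *expression* over $M$ is a string of constants from $M$ and variables $x_1,\dots,x_n$. It computes a function $M^n\to M$. The learner is given $n$ and a bound $m$ on the length of the target, and may ask for the value of the target on any assignment.

We call $M$ *learnable* if a deterministic algorithm finds, in time polynomial in $n$ and $m$, a representation of the target function that can be evaluated in polynomial time. We call $M$ *identifiable* if polynomially many queries suffice when time is not restricted. The monoid is fixed, so the polynomials may depend on it.

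### 2.3 Affine and Detectable Monoids

The *hull* of a subset of an Abelian group is the smallest coset of a subgroup that contains it. The hull of the empty set is empty.

Fix a modulus $r$. For $w\in\Sigma^*$, let $\sigma(w)\in\mathbb Z_r^\Sigma$ count the letters of $w$. The *height* of a position in $w$ is $\sigma$ of the prefix strictly before it. The *$r$-closure* of $X\subseteq\Sigma^*$ is the set of words $w$ such that:

1. $\sigma(w)$ lies in the hull of $\sigma(X)$;
2. for each letter $x$, every occurrence of $x$ in $w$ has its height in the hull of the heights at which $x$ occurs in words of $X$.

A language is *$r$-affine* if it equals its $r$-closure. It is then $r'$-affine for every multiple $r'$ of $r$.

For a typical example, take a counter with values in an Abelian group of exponent $r$. Each letter adds a fixed amount and is allowed only while the counter lies in a given coset, or is never allowed. The allowed words leading from $0$ to $0$ form an $r$-affine language.

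**Definition 1.** For an idempotent $e\in M$, let $L_e=\{w\in M^*: e\bar we\in H_e\}$. The monoid $M$ is *affine* if, for some $r$, all the languages $L_e$ are $r$-affine.

**Definition 2.** A morphism $\psi$ from $M^*$ to a group *detects* a subgroup $H$ of $M$ if $\bar u,\bar v\in H$ and $\psi(u)=\psi(v)$ imply $\bar u=\bar v$. The monoid $M$ is *detectable* if some morphism into a finite metanilpotent group detects all its subgroups.

Every group is affine, and a group is detectable iff it is metanilpotent. Every aperiodic monoid is detectable. The monoid $BA_2$ is affine, with a counter in $\mathbb Z_2$. The monoid $U$ is not affine: $L_a$ contains $ba^rb$, so its $r$-closure contains $bb$.

**Theorem 3.**

*(a) Every regular monoid that is affine and detectable divides a learnable monoid.*

*(b) If P ≠ NP, every monoid that divides a learnable monoid is affine and detectable.*

*(c) Unconditionally, a group divides a learnable monoid iff it is metanilpotent.*

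## 3 General Results on Learning Expressions

Consider a class of functions $D^n\to R$ indexed by $n$ and $m$, where $D$ and $R$ are fixed finite sets. The class is *interpolable* if one can list, in polynomial time, a set $T\subseteq D^n$ such that every value of a member $f$ is computable in polynomial time from $f|_T$. The set $T$ may depend only on $n$ and $m$.

**Lemma 4.** *Fix interpolable classes $\mathcal C_1,\dots,\mathcal C_t$. Consider the functions $f(y^1,\dots,y^t)$ that, for each $l$, belong to $\mathcal C_l$ whenever all blocks but $y^l$ are fixed. These functions form an interpolable class.*

*Proof.* Use the set $T_1\times\dots\times T_t$. By induction on $t$, compute $f(y^1,\dots,y^{t-1},\tau)$ for every $\tau\in T_t$. Then interpolate in the last block. Since $t$ is constant, the time is polynomial. □

For $z\in(\Sigma\cup\{*\})^n$, let $z|_S$ be obtained by writing $*$ in all coordinates outside $S$. A set $S$ is a *certificate* for $f$ at $z$ if $f(z|_{S'})=f(z)$ for all $S'\supseteq S$. The next lemma is an algorithmic form of the argument used for **DA** in [GTT06].

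**Lemma 5.** *Let $K$ be constant. If $f$ has a certificate of size at most $K$ at $z$, then $f(z)$ is computable in polynomial time from the values $f(z|_S)$ with $|S|\le2K$.*

*Proof.* Search for a set $S_0$ of size at most $K$ with $f(z|_{S_0\cup S'})=f(z|_{S_0})$ whenever $|S'|\le K$. The certificate is one such set. For any such $S_0$, taking $S'$ to be the certificate gives $f(z|_{S_0})=f(z)$. □

**Lemma 6.** *Let $A$ be a fixed Abelian group, and let $A^n$ be partitioned into at most $s$ cosets, possibly of different subgroups. Suppose an oracle returns a name for the part containing a given point. Then the partition can be found in time polynomial in $n$, $s$ and the length of the names.*

*Proof.* For each name seen, maintain the hull of the queried points with that name. These hulls lie in distinct parts, so they are disjoint. Linear algebra therefore counts the covered points with prescribed initial coordinates. If some point is uncovered, we find one coordinate by coordinate and query it. Each query creates a hull or at least doubles one, so there are at most $s(1+n\log_2|A|)$ queries. □

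**Lemma 7.** *(a) Let $E_0$ be an expression and $E$ a random expression, both on $n$ variables and of length at most $m$. Suppose that $E$ is never equivalent to $E_0$, and that $\Pr[E(x)\ne E_0(x)]\le\varepsilon$ for every assignment $x$. Then identification requires at least $1/\varepsilon$ queries.*

*(b) Over a learnable monoid, equivalence of expressions is decidable in polynomial time.*

*Proof.* Run the learner on $E_0$. An expression of length at most $m$ that agrees with $E_0$ on all the queries leads to the same output, so it is equivalent to $E_0$. This gives (b), and a union bound gives (a). □

## 4 Metanilpotent Groups

We split each variable into a product of powers of fixed elements. The target will be easy to interpolate in each group of exponents separately.

**Lemma 8.** *Fix a prime power $d=q^a$ and a finite field with a primitive $d$th root of unity $\zeta$. The functions $f(y)=\sum_\alpha c_\alpha\zeta^{\alpha\cdot y}$ on $\mathbb Z_d^n$ with at most $s$ nonzero coefficients are interpolable in time polynomial in $n$ and $s$.*

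*Proof.* Let $k$ be least with $q^k>ns^2$, and identify $\mathbb F_{q^k}$ with $\{0,\dots,q-1\}^k$ through a basis. For $\theta\in\mathbb F_{q^k}$, let $B_\theta$ be the integer matrix with columns $1,\theta,\dots,\theta^{n-1}$.

Write a nonzero $\delta\in\mathbb Z_d^n$ as $q^j\delta'$ with $j<a$ and $\delta'\not\equiv0\pmod q$. If $B_\theta\delta\equiv0\pmod d$, then $\theta$ is a root of the nonzero polynomial $\sum_i\delta'_iX^{i-1}$. Hence some $B_\theta$ is injective on $\{\alpha:c_\alpha\neq0\}$.

Query the points $B_\theta^{\mathsf T}y+u$, for all $\theta$, all $y\in\mathbb Z_d^k$, and $u$ zero or a unit vector. There are polynomially many. Fourier inversion in $y$ gives the numbers
$$C_{\theta,u}(\beta)=\sum_{\alpha:\,B_\theta\alpha=\beta}c_\alpha\zeta^{\alpha\cdot u}.$$
A value of $\theta$ that maximizes the number of nonzero $C_{\theta,0}(\beta)$ makes $B_\theta$ injective on the support. For this $\theta$, the nonzero $C_{\theta,0}(\beta)$ are the coefficients, and the ratios $C_{\theta,u}(\beta)/C_{\theta,0}(\beta)$ give the coordinates of each $\alpha$. □

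**Lemma 9.** *Let $N$ be a group with nilpotent commutator subgroup $N'$, and let $d$ be a power of a prime $q$. The functions $\mathbb Z_d^n\to N$ of the form $h_1^{y_{i_1}}\cdots h_l^{y_{i_l}}$, with $l\le m$ and all $h_j^d=1$, are interpolable.*

*Proof.* For each prime $p$, the $p'$-part of $N'$ is normal in $N$, and these subgroups intersect trivially. It suffices to interpolate in each quotient, so assume that $N'$ is a $p$-group.

Take a sufficiently large finite field of characteristic $p$. A normal $p$-subgroup acts trivially on simple modules, so all simple modules of $N$ are one-dimensional. The regular representation, of dimension $\nu=|N|$, is therefore upper triangular in some basis.

An entry of the product of the $l$ matrices is a sum over at most $(m+2)^\nu$ nondecreasing sequences of indices. Each summand has fewer than $\nu$ off-diagonal factors, each depending on one variable. Its diagonal factors have the form $\lambda^{y_i}$ with $\lambda^d=1$.

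If $q\ne p$, expand each off-diagonal factor in the $d$ characters of $\mathbb Z_d$. The entry becomes a combination of at most $(d(m+2))^\nu$ characters, and Lemma 8 applies.

If $q=p$, every $\lambda$ is $1$, so the entry is a sum of functions of fewer than $\nu$ variables. Inclusion–exclusion recovers it from its values at points with fewer than $\nu$ nonzero coordinates. □

Call a group *good* if it is generated by normal subgroups whose commutator subgroups are nilpotent. For example, $S_3\wr\mathbb Z_2$ is good, although its own commutator subgroup is not nilpotent.

**Theorem 10.** *Expressions over a good group are interpolable. In particular, good groups are learnable.*

*Proof.* Such a group $G$ is generated by elements of prime power order, each lying in a normal subgroup with nilpotent commutator subgroup. Repeating the list of generators, we can write $G=\langle h_1\rangle\cdots\langle h_t\rangle$. Substitute $x_i=h_1^{y^1_i}\cdots h_t^{y^t_i}$ in the target.

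Fix all blocks but $y=y^l$, and put $h=h_l$. The target becomes
$$g_0h^{y_{i_1}}g_1\cdots h^{y_{i_k}}g_k=\Big(\prod_{j=1}^k(p_jhp_j^{-1})^{y_{i_j}}\Big)\,g,$$
where $k\le m$, $p_j=g_0\cdots g_{j-1}$, and $g$ is the value at $y=0$. All conjugates of $h$ lie in one fixed subgroup to which Lemma 9 applies. Lemma 4 completes the proof. □

**Theorem 11.** *Every metanilpotent group is a subgroup of a good group.*

*Proof.* Let $F$ and $G/F$ be nilpotent. Each Sylow $q$-subgroup of $G/F$ embeds in a full group of upper unitriangular matrices over $\mathbb F_q$. So $G/F$ embeds in a direct product $T$ of such groups.

In a unitriangular group, consider the matrices $I+X$ with $X$ supported in rows at most $j$ and columns greater than $j$. They form an Abelian normal subgroup. As $j$ varies these subgroups contain all elementary matrices, so $T$ is generated by Abelian normal subgroups.

By the Kaloujnine–Krasner theorem, $G$ embeds in $F\wr(G/F)$, and hence in $F^T\rtimes T$. The latter group is generated by the normal subgroups $F^T\rtimes A$, with $A$ Abelian and normal in $T$. Their commutator subgroups lie in the nilpotent group $F^T$. □

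## 5 A Learnable Monoid Containing $BA_2$

Expressions over $BA_2$ are hard to learn because a failed test produces $0$ and nothing else. We add two generators. One makes the search for useful queries a linear problem, and the other reveals which test failed.

Let $W$ be the monoid of transformations of $\{0,1,\dagger\}\times\mathbb Z_2$ with the following generators, all of which fix the states $(\dagger,j)$.

- The map $t$ exchanges $(0,j)$ and $(1,j)$.
- The map $c$ sends $(i,j)$ to $(i,j+1)$ for $i\in\{0,1\}$.
- For $i\in\{0,1\}$, the *test* $g_i$ fixes $(i,j)$ and sends $(1-i,j)$ to $(\dagger,j)$.

**Theorem 12.** *The monoid $W$ is learnable. It has a submonoid and a homomorphic image that each require exponentially many queries.*

*Proof.* For some constant $\ell$, every element of $W$ is a product of $\ell$ blocks $z\,t^yc^u$. Here $y,u\in\mathbb Z_2$, and $z$ is a test or the identity, written $*$. Expand all variables and constants of the target in this way. Fix an initial state $(i,j)$ with $i\neq\dagger$, and let $\Phi(z,y,u)$ be the final state, where $z,y,u$ now have $\ell n$ coordinates each.

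Erasing tests other than the first failing one does not change $\Phi$. By Lemma 5, it suffices to learn $\Phi$ for each fixed $z$ with at most two tests.

Fix such a $z$. Let $v_k\in\mathbb Z_2^{\ell n}$ count the occurrences of the variable blocks before the $k$th block of the expanded word. If no test has failed before that block, the state there is $(v_k\cdot y+\kappa_k,\ v_k\cdot u+\kappa'_k)$ for some constants $\kappa_k,\kappa_k'$.

Partition the vectors $y$ by the position of the first failing test or, if none fails, by the first component of $\Phi$. There are $O(m)$ parts, each a coset. On each part, the first component of $\Phi$ is constant and the second is a fixed affine function $v\cdot u+\kappa'$.

For a given $y$, we find this function with $\ell n+1$ queries by varying $u$. Name $y$ by the first component of $\Phi$, the vector $v$, and the bit $v\cdot y$. Suppose $y$ and $y'$ have the same name and first fail at positions $k<k'$. Then $v_k\cdot y'=v_k\cdot y$, so test $k$ also fails on $y'$, a contradiction. Thus names identify parts, and Lemma 6 finishes the algorithm.

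The elements $g_0t$ and $g_1t$ generate a copy of $BA_2$, which requires exponentially many queries [GTT06].

Forgetting the second component maps $W$ onto the monoid of partial injections of $\{0,1\}$. Over that monoid, the $2^n$ expressions $\prod_i g_0x_it^{b_i}g_0$, for $b\in\{0,1\}^n$, are nonzero on pairwise disjoint nonempty sets. Apply Lemma 7(a) with $E_0=0$. □

## 6 Regular Monoids

We now prove Theorem 3(a). We first construct a family of learnable monoids, and then show that each monoid in question divides one of them.

### 6.1 Monoids of Profiles

Fix an alphabet $\Sigma$, the group $A=\mathbb Z_r^\Sigma$, and a good group $\Gamma_1$. The group $\Gamma=\Gamma_1\times\mathbb Z_r$ is also good. We consider words whose letters have a *label* in $\Sigma\cup\{*\}$, a *shift* in $A$, and a *weight* in $\Gamma$. A position is *labelled* if its label is not $*$.

Extending the earlier notation, let $\sigma(w)$ be the sum of the shifts in $w$. The *height* of a position is the sum of the shifts before it. For $x\in\Sigma$, let $D_x(w)$ be the hull of the heights of the positions labelled $x$, and put $\|w\|=\sum_x|D_x(w)|$.

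The *content* of $w$ consists of $\sigma(w)$, the product of the weights, and the sets $D_x(w)$. The contents of $u$ and $v$ determine that of $uv$, and $\|uv\|\ge\max(\|u\|,\|v\|)$.

Let $w=w_0bw_1$, where $b$ is a letter. This factorization is a *left cut* if $\|w_0b\|>\|w_0\|$, and a *right cut* if $\|bw_1\|>\|w_1\|$. A word has at most $|\Sigma||A|$ cuts of each kind.

The *profile* $\Pi_0(w)$ is empty. For $k>0$, the profile $\Pi_k(w)$ consists of:

- the content of $w$;
- the triples $(\Pi_k(w_0),b,\Pi_{k-1}(w_1))$ for the left cuts, in order;
- the triples $(\Pi_{k-1}(w_0),b,\Pi_k(w_1))$ for the right cuts, in order.

The quantity $k+\|w\|$ decreases in this recursion, so there are finitely many profiles for each $k$. By induction on the same quantity, $\Pi_k(w)$ determines $\Pi_{k-1}(w)$.

**Lemma 13.** *Equality of $\Pi_k$ is a congruence.*

*Proof.* We show by induction on $k+\|w\|$ that $\Pi_k(w)$ and a letter $b'$ determine $\Pi_k(wb')$. Multiplication on the left is symmetric.

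The left cuts of $wb'$ are those of $w$, possibly followed by a cut at $b'$. The content of $w$ decides whether this last cut exists. Each old triple needs $\Pi_{k-1}(w_1b')$, which is known by induction.

A right cut of $wb'$ is either at $b'$ or is a right cut $w_0bw_1$ of $w$. Whether the latter survives is decided by $b$, $b'$ and the content of $w_1$. Its triple needs $\Pi_k(w_1b')$, which is known by induction because $\|w_1\|<\|w\|$. □

Let $N_k$ be the quotient monoid.

**Theorem 14.** *The monoid $N_k$ is learnable.*

*Proof.* The letter $(*,0,1)$ represents the identity. So, for some constant $\ell$, every element of $N_k$ is represented by exactly $\ell$ letters. Expand the target into a word $w$ of length at most $\ell m$. Its value is a function $\Phi(z,y,u)=\Pi_k(w)$ of the labels $z$, shifts $y$ and weights $u$ of the $\ell n$ variable letters.

Unfolding the definition of $\Pi_k(w)$ visits boundedly many factors at positive levels. Call the positions of their cuts *marks*. The number of marks is at most a constant $K$, and the marks depend only on $z$ and $y$.

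In a visited factor, the hulls of every prefix are generated by the heights at left cuts. The hulls of every suffix are likewise generated at right cuts. Erasing unmarked labels therefore leaves the profile unchanged. By Lemma 5, it suffices to learn $\Phi$ for each fixed $z$ with at most $2K$ labels. Fix such a $z$.

*Cells.* From now on measure heights from the start of $w$, which does not affect the cuts of any factor. Let $v_j\in\mathbb Z_r^{\ell n}$ count the occurrences of the variable letters among the first $j$ positions. The sum of the first $j$ shifts is $v_j\cdot y+\kappa_j$, for a constant $\kappa_j\in A$.

The *boundaries* are $0$, $|w|$, and the numbers $j-1$ and $j$ for each mark $j$. Two vectors $y$ belong to the same *cell* if they produce the same marks at the same places of the recursion, and the same values $v_j\cdot y$ at all boundaries. There are polynomially many cells.

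Each cell is a coset. Indeed, once the values at the boundaries are fixed, membership says the following about each visited factor. Every labelled position that is not a left cut has its height in the hull of the earlier left cuts with the same label, and symmetrically for right cuts. These hulls are fixed cosets, and heights are affine functions of $y$.

On a cell, the profile is constant except for its entries in $\Gamma$. Each such entry is the weight of a fixed interval of $w$, and so is an expression in $u$ of length at most $\ell m$.

*Names.* The profile determines the weight of the prefix of $w$ ending at each boundary. The $\mathbb Z_r$-component of this weight is an affine function of the $\mathbb Z_r$-components of $u$, with coefficient vector $v_j$. Thus, for a given $y$, we find the vectors $v_j$ of all boundaries with $\ell n+1$ queries. Name $y$ by the shape of its recursion, these vectors, and the values $v_j\cdot y$.

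The name is constant on a cell. Conversely, let $y$ and $y'$ have the same name. We show from the top of the recursion down that their marks agree.

Take a factor that is visited for both. Suppose its first $i-1$ left cuts agree, while the $i$th is at $j$ for $y$ and at $j'>j$ for $y'$. Equality of names gives
$$v_{j-1}\cdot y'=v_{j'-1}\cdot y'=v_{j-1}\cdot y.$$
So position $j$ has the same height under $y$ and $y'$, as do the earlier cuts. Then $j$ is a left cut under $y'$ too, a contradiction. Right cuts are treated symmetrically. Hence names identify cells.

*The algorithm.* Find the cells by Lemma 6. Choose one $y$ in each cell, and learn its $\Gamma$-entries as functions of $u$ by Theorem 10. □

### 6.2 Division

Let $M$ be regular, with every $L_e$ $r$-affine, and let $\psi$ be a morphism into a metanilpotent group that detects its subgroups. By Theorem 11, we may assume that $\psi$ takes values in a good group $\Gamma_1$.

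Put $\Sigma=M$, and identify $x\in M$ with the letter of label $x$, shift $\sigma(x)$ and weight $(\psi(x),0)$. The two meanings of height then agree on $M^*$.

**Lemma 15.** *Let $z,w\in M^*$ and $e=\bar z^{\,\omega}$.*

*(a) If $D_x(w)\subseteq D_x(z)$ for all $x$, then $e\bar w\,\mathcal R\,e$.*

*(b) If $D_x(w)\subseteq\sigma(w)+D_x(z)$ for all $x$, then $\bar we\,\mathcal L\,e$.*

*Proof.* For $x\in M$, let $x'$ satisfy $xx'x=x$.

(a) We use induction on prefixes. Let $w_0x$ be a prefix of $w$ with $e\bar w_0\,\mathcal R\,e$. Choose $y\in M$ with $e\bar w_0y=e$, so that $w_0y\in L_e$. Regard the idempotent $g=xx'$ as a letter.

For each factorization $z=z_0xz_1$, the word $z_0g^rxz_1z^{\omega-1}$ has value $e$, and so lies in $L_e$. The height $\sigma(w_0)$ is in the hull of the vectors $\sigma(z_0)$. Thus the copies of $g$ in $w_0g^ry$ have heights permitted by the $r$-closure of $L_e$. All other heights, and the total count, are as in $w_0y$. Hence $w_0g^ry\in L_e$, which implies $e\bar w_0x\,\mathcal R\,e$.

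(b) Let $xw_1$ be a suffix of $w$ with $\bar w_1e\,\mathcal L\,e$. Choose $y$ with $y\bar w_1e=e$, and put $w'=(yw_1)^{r-1}y$. Then $w'w_1\in L_e$. By hypothesis, $\sigma(w')=-\sigma(w_1)$ is in the hull of the vectors $\sigma(z_0x)$.

With $g=x'x$, the words $z_0xg^rz_1z^{\omega-1}$ lie in $L_e$. As before, $w'g^rw_1\in L_e$, which implies $x\bar w_1e\,\mathcal L\,e$. □

**Theorem 16.** *The monoid $M$ divides $N_k$ for all large $k$.*

*Proof.* Put $c=|M||A|$. We claim that for $u,v\in M^*$,
$$\Pi_k(u)=\Pi_k(v)\ \text{ and }\ k>c\|u\|\quad\Longrightarrow\quad\bar u=\bar v.$$
Since $\|u\|$ is bounded, the claim shows that the image of $M^*$ in $N_k$ maps onto $M$.

We use induction on $d=\|u\|$. If $d=0$, both words are empty. Otherwise factor $u=u_1b_1u_2b_2\cdots$ greedily, where the *block* $u_ib_i$ is the shortest prefix of the remainder with $\|u_ib_i\|=d$. Each block ends at the last left cut of the remainder, and $\|u_i\|<d$.

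For up to $c$ steps, the factorization of $v$ has the same letters $b_i$, and corresponding pieces have equal profiles at level $k-c>c(d-1)$. If fewer than $c$ blocks can be removed, the induction hypothesis applies to all pieces, including the final remainder, and $\bar u=\bar v$.

Otherwise, the prefixes of $u$ and $v$ formed by $c$ blocks have the same value $s$. Among the $c+1$ prefixes of $u$ formed by $0,\dots,c$ blocks, two have the same value and the same $\sigma$. Call them $p$ and $pz$, and write $u=pw$.

With $e=\bar z^{\,\omega}$ we have $\bar pe=\bar p$. Since $z$ is a prefix of $w$ and $\|z\|=\|w\|=d$, we have $D_x(w)=D_x(z)$ for all $x$. Lemma 15(a) gives $\bar u\,\mathcal R\,\bar p$, and hence $\bar u\,\mathcal R\,s$. The same holds for $v$, so $\bar u\,\mathcal R\,\bar v$.

The greedy factorization from the right also yields $c$ blocks. It gives $u=wp$, where $w$ has a suffix $z$ with $\bar z\bar p=\bar p$, $\sigma(z)=0$ and $\|z\|=d$. Here $D_x(w)=\sigma(w)+D_x(z)$, and Lemma 15(b) leads in the same way to $\bar u\,\mathcal L\,\bar v$.

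So $\bar u$ and $\bar v$ lie in one $\mathcal H$-class. Choose $f,g\in M$ such that $y\mapsto fyg$ maps this class bijectively onto a subgroup. Equality of contents gives $\psi(fug)=\psi(fvg)$. Since $\psi$ detects that subgroup, $\bar u=\bar v$. □

Theorems 14 and 16 prove Theorem 3(a).

## 7 Lower Bounds on the Number of Queries

In this section $N$ is an identifiable monoid. In view of Theorem 12, a lower bound must withstand queries that use all elements of $N$. Two constructions allow this.

For expressions $w_1,\dots,w_k$, let $\operatorname{bot}(w_1,\dots,w_k)$ be the $\omega$th power of the concatenation of all products of at most $|N|$ of them. Its length is polynomial in their total length. On any assignment, its value is an idempotent in the minimal ideal of the submonoid generated by their values, because every element of that submonoid occurs as a factor.

For a group-valued function $V$ on $\{0,1\}^a$, define $\partial V$ by repeatedly replacing $V$ with the function $b\mapsto V(b,0)^{-1}V(b,1)$. This is a group word of length $2^a$ in the values of $V$. It is the identity if $V$ does not depend on one of its coordinates.

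For a sequence $f$ of group elements, put $\Delta f(j)=f(j)^{-1}f(j+1)$.

**Lemma 17.** *Let $e$ be idempotent and $k\in N$. Let $w(x)$ be an expression such that $f(j)=e\,w(k^j)\,e\in H_e$ for all $j\ge0$. Then, for some $a$, all values of $\Delta^af$ lie in $F(H_e)$.*

*Proof.* Suppose not. For each $a$, choose $j$ with $g=\Delta^af(j)\notin F(H_e)$. The normal closure of $g$ is not nilpotent. So there are $h_1,\dots,h_a\in H_e$ for which the left-normed commutator $[g^{h_1},\dots,g^{h_a}]$ is not $e$.

Take disjoint sets $X_{il}$ of $|N|+1$ variables each, for $1\le i,l\le a$. Let $\mu$ be $\operatorname{bot}$ of all the expressions
$$B_i(y_1,\dots,y_a)=h_i^{-1}\,w(k^jy_1\cdots y_a)\,h_i,\qquad y_l\in X_{il},$$
where $k^j$ is written as a single constant. In each $X_{il}$, independently choose a random pair of distinct variables $x^0_{il},x^1_{il}$. Put
$$V_i(b)=\mu\,B_i(x_{i1}^{b_1},\dots,x_{ia}^{b_a})\,\mu,\qquad E=[\partial V_1,\dots,\partial V_a].$$
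On every assignment, all the $V_i(b)$ lie in the group $H_\mu$. So $E$ can be written as an expression of length $2^{O(a)}$.

Assign $k$ to every $x_{il}^1$ and $1$ to all other variables. Then $\mu=e$ and $\partial V_i=g^{h_i}$, so $E\ne\mu$.

On the other hand, $E=\mu$ whenever the two variables of some chosen pair have equal values. For a fixed assignment, each pair has this property with probability at least $(|N|+1)^{-2}$. Lemma 7(a), with $E_0=\mu$, gives a lower bound of $2^{\Omega(a^2)}$ queries. This is superpolynomial, a contradiction. □

**Corollary 18.** *Every subgroup of $N$ is metanilpotent.*

*Proof.* For $h,k\in H_e$, take $w(x)=x^{\omega-1}hx$. Then $\Delta^af(0)=[h,k,\dots,k]$, with $a$ copies of $k$. Thus $H_e/F(H_e)$ is an Engel group. By Zorn's theorem, finite Engel groups are nilpotent. □

A group that divides $N$ is a quotient of a subgroup of $N$. Together with Theorems 10 and 11, this proves Theorem 3(c).

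Let $J$ be a regular $\mathcal J$-class. The *future* of $s\in J$ is the nonempty set $\{t\in J:st\in J\}$. It depends only on the $\mathcal L$-class of $s$. Let $Q$ be the set of futures.

For $q\in Q$ and $x\in N$, put $qx=\{t\in J:xt\in q\}$, regarded as undefined if it is empty. If $q$ is the future of $s$, then $qx$ is defined iff $sx\in J$, and it is then the future of $sx$. This is a transitive action of $N$ on $Q$ by partial maps.

**Lemma 19.** *(a) Distinct futures are disjoint. Consequently, $N$ acts on $Q$ by partial injections.*

*(b) If $s,t\in J$, the element $g\in N$ is idempotent, and $sgt\in J$, then $sgt=st$.*

*Proof.* (a) Otherwise there are $u,u',t,v\in J$ with $ut,u't,u'v\in J$ and $uv\notin J$. Let $f$ be an idempotent with $u'\,\mathcal L\,f\,\mathcal R\,t$. Then $uf,fv\in J$. Multiplying $u$ on the left and $v$ on the right, we can arrange that $u=fu$, $v=vf$ and $uf=fv=f$. The product $uv$ stays strictly below $J$.

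Let $X_1,\dots,X_a$ be products of $|N|$ variables each, all the variables being distinct. Obtain $Y_i$ by deleting a random nonempty interval from $X_i$. Let $\mu$ be $\operatorname{bot}$ of all expressions $uPX_iP'v$, where $P$ and $P'$ are products of at most $|N|$ variables. Put
$$E=(\mu\,uY_1\cdots Y_av\,\mu)^\omega.$$
Its length is polynomial in $a$.

Assign $f$ to one deleted variable in each $X_i$, and $1$ to all other variables. Then $\mu=f$ and $E=(uv)^\omega\ne f$.

Now fix any assignment. Two of the $|N|+1$ prefixes of $X_i$ have equal values, so $Y_i$ and $X_i$ have equal values with probability at least $|N|^{-2}$. If this happens for some $i$, then $uY_1\cdots Y_av$ has the value of one of the expressions defining $\mu$, and so $E=\mu$. Lemma 7(a) gives a lower bound of $2^{\Omega(a)}$ queries, a contradiction.

Finally, if $t\in qx=q'x$, then $xt\in q\cap q'$, so $q=q'$.

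(b) An idempotent partial injection is a partial identity. So $s$ and $sg$ have the same future, and $st\in J$. Let $e$ be an idempotent with $s\,\mathcal L\,e\,\mathcal R\,t$. Then $sgt=s(ege)t$ and $ege\in H_e$. It suffices to prove that $ege=e$.

Suppose not. Take variables $x_{ij}$ for $i\le a$ and $j\le2^a$. Let $\beta$ be $\operatorname{bot}$ of $e$ and all the variables, and put $\mu=(e\beta e)^\omega$. For each $i$, independently choose a random index $j$ and put
$$z_i^0=\operatorname{bot}(x_{i1},\dots,x_{i,j-1}),\qquad z_i^1=(z_i^0x_{ij}z_i^0)^\omega.$$
Let $E=\partial V$, where $V(b)=\mu z_1^{b_1}\cdots z_a^{b_a}\mu\in H_\mu$. The length of $E$ is $2^{O(a)}$.

Assign $g$ to the $a$ chosen variables and $1$ to the rest. Then $\mu=V(0)=e$, and $V(b)=ege$ for $b\ne0$. Hence $E=(ege)^{\pm1}\ne\mu$.

On any fixed assignment, $z_i^0=z_i^1$ whenever the value of $x_{ij}$ has already occurred among $x_{i1},\dots,x_{i,j-1}$. So $E\ne\mu$ with probability at most $(|N|/2^a)^a$. This again contradicts identifiability. □

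**Corollary 20.** *The monoid $U$ divides no identifiable monoid.*

*Proof.* For $x,y,z\in N$, put $p=xy^\omega z$. Apply Lemma 19(b) in the class of $p^\omega$, with $s=p^\omega x$, $g=y^\omega$ and $t=zp^{2\omega-1}$. It gives the identity $p^\omega xzp^{2\omega-1}=p^\omega$, which passes to divisors of $N$. In $U$, the values $x=ab$, $y=a$, $z=ba$ would give $0=a$. □

## 8 Hardness of Monoids That Are Not Affine or Not Detectable

Throughout this section, $N$ is learnable and we assume P ≠ NP.

We use two results from universal algebra. An operation is *cyclic* if it is invariant under cyclic shifts of its arguments. A *polymorphism* of a set of relations is an operation that preserves each of them when applied coordinatewise.

- **Cyclic polymorphisms** [BJK05, BK12]. Consider finitely many relations on a finite set $D$. If their constraint satisfaction problem is not NP-hard, they have a cyclic polymorphism of every prime arity greater than $|D|$.
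- **Abelian algebras** [HM88]; see also [BKS15]. Let $C$ be a cyclic operation of arity at least two on a finite set $Q$, with $C(q,\dots,q)=q$. Suppose that every operation $T$ composed from $C$ and projections satisfies the *term condition*: $T(q,\mathbf b)=T(q,\mathbf b')$ implies $T(q',\mathbf b)=T(q',\mathbf b')$. Then $Q$ has an Abelian group structure in which $C(\mathbf q)=\sum_i\rho_i(q_i)$ for some endomorphisms $\rho_i$. Any element can serve as the zero.

Fix an idempotent $e$. Let $Q$ be the set of futures of its $\mathcal J$-class, and write $0$ for the future of $e$. By Lemma 19(a), $exe\in H_e$ iff $0x=0$.

Let SAT$(e)$ be the following problem: given expressions $w_1,\dots,w_k$, decide whether some assignment puts every $ew_ie$ in $H_e$. To an instance we associate the expression
$$E=(ew_1e\cdots ew_ke)^\omega. \tag{1}$$
Its value is $e$ on solutions. On all other assignments, its value is an idempotent of $eNe$ strictly $\mathcal J$-below $e$.

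**Lemma 21.** *If SAT$(e)$ is in P, then $Q$ is an Abelian group with zero $0$ such that:*

1. *every $x\in N$ acts as a translation, by some $\tau(x)$, on a domain that is a coset or is empty;*
2. *every translation of all of $Q$ is induced by an element of $N$.*

*In particular, $L_e$ is $r$-affine for some $r$.*

*Proof.* Consider the relations on $N$ defined by
$$0x=q\quad(q\in Q),\qquad 0xdy=0\quad(d\in N),\qquad 0xyz=0.$$
The first can be written $0xb=0$, for a constant $b$ with $qb=0$. So their constraint satisfaction problem reduces to SAT$(e)$. Hence they have a cyclic polymorphism $\varphi$ of some prime arity $p$.

Each polymorphism $\chi$ induces an operation $\hat\chi$ on $Q$. Given $\mathbf q$, choose $a_i,b_i\in N$ with $0a_i=q_i$ and $q_ib_i=0$, and put $\hat\chi(\mathbf q)=0\chi(\mathbf a)$. Since $0\chi(\mathbf a)\chi(\mathbf b)=0$, this is defined, and by injectivity it does not depend on $\mathbf a$.

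The map $\chi\mapsto\hat\chi$ respects composition and projections. The unary relations give $\hat\chi(q,\dots,q)=q$. The binary relations show that $\hat\chi$ preserves the domain of each $d\in N$. The ternary relation and injectivity give
$$q_ix_i=q_i'\ \text{ for all } i\quad\Longrightarrow\quad\hat\chi(\mathbf q)\,\chi(\mathbf x)=\hat\chi(\mathbf q'). \tag{2}$$

If $qx=q'$, then by (2) the element $\chi(x,1,\dots,1)$ sends $\hat\chi(q,\mathbf b)$ to $\hat\chi(q',\mathbf b)$ for every $\mathbf b$. This proves the term condition. So $\hat\varphi(\mathbf q)=\sum_i\rho_i(q_i)$. By cyclicity all the $\rho_i$ equal a single $\rho$. Since $p\rho$ is the identity, $\rho$ is an automorphism.

A nonempty set preserved by $\hat\varphi$ is a coset. Indeed, after a translation it contains $0$. Then $\rho$ maps it into, and hence onto, itself. Since it contains $\rho(q+q')$ along with $q$ and $q'$, it is closed under addition.

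Let $q,q'$ be in the domain of $x$. Apply $\varphi(x,1,\dots,1)$ to both sides of $\hat\varphi(q,q',0,\dots,0)=\hat\varphi(q',q,0,\dots,0)$. By (2), $qx+q'=q'x+q$. Thus $x$ acts as a translation.

Finally, if $0x=q$, then $\varphi(x,1,\dots,1)$ sends $\rho(q')$ to $\rho(q')+\rho(q)$ for every $q'$. This gives all translations. □

To use this lemma, we choose a $\mathcal J$-minimal class at which one of our two conditions fails. The failure will provide a constant whose effect is visible at $e$ but at no lower idempotent. This reduces SAT$(e)$ to inequivalence of expressions.

**Lemma 22.** *Let $L$ be $r$-affine and contain the empty word. Suppose that every word of $X^*$ is a prefix of a word of $L$. If $w$ is in the $r$-closure of $X$, then $w^r\in L$.*

*Proof.* An occurrence of a letter $x$ in $w^r$ has height $j\sigma(w)+\sigma(w_0)$, where $w_0x$ is a prefix of $w$. A sum of hulls is the hull of the sums. So this height lies in the hull of the vectors $\sigma(u_1\cdots u_ju_0)$, where $u_1,\dots,u_j\in X$ and $u_0x$ is a prefix of a word of $X$. These are all heights of $x$ in words of $L$. Also, $\sigma(w^r)=0$. □

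**Theorem 23.** *Every monoid that divides $N$ is affine.*

*Proof.* We first treat $N$ itself. Suppose that $e$ is $\mathcal J$-minimal among the idempotents whose language is not affine for any modulus. Choose $r\ge2$ such that $L_\mu$ is $r$-affine for all idempotents $\mu$ strictly below $e$. Take a word $w\notin L_e$ in the $r$-closure of $L_e$.

Let $X$ consist of the words $eu$ with $u\in L_e$. Then the word $ew$ is in the $r$-closure of $X$. Each nonempty $v\in X^*$ has $\bar ve\in H_e$ and $\bar v^{\,\omega}e=e$. So $v^\omega\in L_\mu$ for every idempotent $\mu\in eNe$.

Put $s=(e\bar w)^r$. By Lemma 22, $(\mu s\mu)^\omega=\mu$ for every idempotent $\mu\in eNe$ other than $e$. On the other hand, $(ese)^\omega\ne e$.

Therefore the expression $E$ in (1) is inequivalent to $(EsE)^\omega$ iff the instance has a solution. By Lemma 7(b), SAT$(e)$ is in P. Lemma 21 now contradicts the choice of $e$. Hence $N$ is affine, say with modulus $r\ge2$.

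Now let $\pi$ map a subsemigroup of $N$ onto $M$. Choose a preimage of each letter, so that words over $M$ can be evaluated in $N$. Let $e\in M$ be idempotent, let $w$ be in the $r$-closure of $L_e$, and define $X$ as above.

Let $\mu$ be an idempotent in the minimal ideal of the subsemigroup of $N$ generated by the values of $X$. Then $X^*\subseteq L_\mu$. By Lemma 22, the equation $(\mu(ew)^r\mu)^\omega=\mu$ holds in $N$. Applying $\pi$ gives $\pi(\mu)\le_{\mathcal J}e\bar we$. Since $\pi(\mu)e\in H_e$, it follows that $w\in L_e$. □

**Theorem 24.** *Every monoid that divides $N$ is detectable.*

*Proof.* Detectability passes to divisors. To see this, lift letters as in the previous proof, and let $\psi$ detect the subgroups of $N$. Suppose that $u,v\in M^*$ have values in one subgroup of $M$, and that their lifts have equal images under $\psi$. Let $\mu$ be an idempotent in the minimal ideal of the subsemigroup generated by their values in $N$. The words $\mu u\mu$ and $\mu v\mu$ have values in $H_\mu$, so these values are equal. Since $\pi(\mu)$ is the identity of the given subgroup, $\bar u=\bar v$ in $M$.

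It remains to treat $N$. By taking products of morphisms, it suffices to detect each $H_e$ separately. Suppose that $e$ is $\mathcal J$-minimal such that no morphism into a finite metanilpotent group detects $H=H_e$.

*Step 1: SAT$(e)$ is in P.* Let $r$ be a modulus for which $N$ is affine. Let $\psi$ be a morphism into a metanilpotent group $\Gamma$ that detects $H_\mu$ for all $\mu$ strictly below $e$, and that has $\sigma$ as a component.

There are words $u,v$ with distinct values in $H$ and $\psi(u)=\psi(v)$. The word $s=u^{|\Gamma||H|-1}v$ then satisfies $\psi(s)=1$ and $\bar s\in H\setminus\{e\}$.

Let $\mu\in eNe$ be an idempotent other than $e$. We have $s^\omega\in L_\mu$ and $\sigma(s)=0$, so $s$ lies in the $r$-closure of $L_\mu$, which is $L_\mu$. Since $\psi$ detects $H_\mu$, we get $\mu\bar s\mu=\mu$. Hence $E$ in (1) is inequivalent to $E\bar sE$ iff the instance has a solution. So Lemma 21 applies.

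*Step 2: coordinates.* For each $q\in Q$, choose $s_q\,\mathcal R\,e$ with future $q$, and $t_q\in Ne$ with $s_qt_q=e$. Take $s_0=t_0=e$. When $qx$ is defined, put
$$c(q,x)=s_q\,x\,t_{qx}\in H.$$
Each $t_qs_q$ is idempotent, so Lemma 19(b) gives $c(q,x)c(qx,y)=c(q,xy)$. Therefore $N$ acts on $H\times Q$ by the partial injections
$$(h,q)x=(h\,c(q,x),\ qx).$$
This action commutes with left multiplication by $H$. Also, $c(0,x)=x$ for $x\in H$.

*Step 3: separating the primes.* By Corollary 18, $H/F(H)$ is the direct product of its Sylow subgroups $H_p$. Let $Q_p$ be the $p$-part of $Q$, and let $q_p$ be the $p$-component of $q$.

Fix a prime $p$, and consider the induced action on $H_p\times Q$. The elements of $N$ that are defined on all of $Q$ induce a permutation group $G$. By Lemma 21, $G$ maps onto the group of translations of $Q$, and the kernel is a $p$-group. So $G$ is solvable, and a Hall $p'$-subgroup $C$ of $G$ maps isomorphically onto the $p'$-part of $Q$.

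We claim that $k\in C$ commutes with $x\in N$ at $(h,q)$ whenever both $q$ and $q+\tau(k)$ are in the domain of $x$.

That domain is a coset, so it contains every $q+j\tau(k)$. Represent $k$ by an element of $N$, and apply Lemma 17 to
$$w(y)=s_q\,y\,x\,y^{\omega-1}\,t_{qx}.$$
The image $f_p(j)$ of $w(k^j)$ in $H_p$ is the first coordinate of $(1,q)k^jxk^{-j}$. The lemma says that some $\Delta^af_p$ is identically $1$.

The sequence $f_p$ and all its differences have period $d$, the order of $k$ in $G$, which is prime to $p$. If a $d$-periodic sequence in $H_p$ has constant difference $g$, then $g^d=1$, so $g=1$ and the sequence is constant. Descending from $\Delta^af_p$, we find that $f_p$ is constant. The equality $f_p(1)=f_p(0)$ proves the claim.

Define $b_p(q)\in H_p$ by $(b_p(q),q)=(1,q_p)k$, where $k\in C$ translates by $q-q_p$. The group $C$ permutes the points $(b_p(q),q)$. Choose $b(q)\in H$ with image $b_p(q)$ in every $H_p$, taking $b(0)=e$, and put
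$$c'(q,x)=b(q)\,c(q,x)\,b(qx)^{-1}.$$
The image of $c'(q,x)$ in $H_p$ is the element $h$ for which $(b_p(q),q)x=h\cdot(b_p(qx),qx)$. By the claim, it depends only on $x$ and $q_p$.

*Step 4: the detecting group.* Extend each function $c'(\cdot,x)$ to all of $Q$, so that its image in every $H_p$ still depends only on $q_p$. Let $\psi'(x)$ be the permutation
$$(h,q)\longmapsto(h\,c'(q,x),\ q+\tau(x))$$
of $H\times Q$.

The group generated by these permutations acts on $(H/F(H))\times Q$ through the nilpotent group $\prod_pH_p\wr Q_p$. The kernel of this action lies in the nilpotent group $F(H)^Q$. So the group is metanilpotent.

If $\bar w\in H$, then $\psi'(w)$ sends $(e,0)$ to $(\bar w,0)$. Thus $\psi'$ detects $H$, a contradiction. □

Theorems 23 and 24 prove Theorem 3(b).
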